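# AN INTEGRAL TEST FOR POINT CONVERGENCE OF MIFFLIN'S ALGORITHM WITH BOUNDED STEPSIZES ON SEMICONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

Mifflin's bundle algorithm penalizes a generalized gradient found at distance $r$ from the current point by at least $\varphi(r)$, originally $\beta r^2$. We take a fixed metric, bounded descent stepsizes, and $\varphi$ in a class containing the powers $\beta r^\omega$, $\omega\ge1$. The iterates are then shown to converge on every solvable Lipschitz semiconvex problem with a Slater point if and only if $\int_0^1 r\,dr/\varphi(r)<\infty$. Thus the exponents $1\le\omega<2$ guarantee convergence, and the exponent 2 does not.

*Key words:* Nonsmooth Optimization, Bundle Methods, Semiconvex Functions, Locality Measures, Convergence of Iterates.

## 1. Introduction

Let $f$ and $h$ be locally Lipschitz functions on $\mathbf R^n$, and let $f$ be minimized over $S=\{x:h(x)\le0\}$. Suppose that both functions are semiconvex (see the Appendix) and that $h$ is negative somewhere. Mifflin [11] proved, under boundedness hypotheses, that every accumulation point of his algorithm is then a solution. The algorithm depends on an "α-function", which measures how far a stored generalized gradient is from being valid at the current point. His theorem treats all α-functions alike. We ask whether the choice matters: *which α-functions make the iterates converge to a single solution?*

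Write $\partial F$ for the generalized gradient [3]. Let $M(x)$ be $\partial f(x)$, $\operatorname{conv}(\partial f(x)\cup\partial h(x))$ or $\partial h(x)$ according as $h(x)$ is negative, zero or positive. A point $x\in S$ is *stationary* if $0\in M(x)$. A subroutine supplies $g(y)\in\partial f(y)$ for $y\in S$ and $g(y)\in\partial h(y)$ for $y\notin S$.

An α-function is a map $\alpha:S\times\mathbf R^n\to\mathbf R_+$ obeying three continuity axioms [11]. The one needed here is

$$\alpha(x_k',y_k)-\alpha(x_k,y_k)\to0\quad\text{whenever }(x'_k,x_k,y_k)\to(\bar x,\bar x,\bar y).\tag{1}$$

**Definition.** A *gauge* is a function $\varphi$ on $[0,\infty)$, zero at $0$ and positive elsewhere, such that $\varphi(r)/r$ is nondecreasing and $\varphi(r)/r^q$ is nonincreasing for some $q\ge1$.

Put $e(x,y)=f(x)-f(y)-\langle g(y),x-y\rangle$ for $y\in S$, and $e(x,y)=-h(y)-\langle g(y),x-y\rangle$ for $y\notin S$. Each gauge gives two α-functions,

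$$\max[e(x,y),\varphi(|x-y|)]\qquad\text{and}\qquad\max[|e(x,y)|,\varphi(|x-y|)].\tag{2}$$

For $\varphi(r)=\beta r^2$ the first is Mifflin's choice and the second is Kiwiel's [5]. General exponents $\omega\ge1$ are allowed in [8].

Consider Lipschitz semiconvex problems with a Slater point, and keep the metric fixed and the descent stepsizes bounded. Theorem 1 shows that the objective values tend to the infimum for every gauge, with no boundedness assumption on the iterates. It also shows that the iterates converge to a solution, when one exists, provided that

$$\int_0^1\frac{r}{\varphi(r)}\,dr<\infty.\tag{3}$$

Theorem 2 is the converse. If (3) fails, then for either function in (2) there are unconstrained semismooth examples in $\mathbf R^3$ where the iterates accumulate along a whole segment, or go to infinity although solutions exist. Thus $\beta r^\omega$ passes the test exactly when $\omega<2$, and a gauge equal to $r^2\log^p(1/r)$ near zero passes exactly when $p>1$. Theorem 3 shows that the restrictions on the stepsizes and on the metric cannot simply be removed.

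Convergence of the whole sequence of bundle iterates is classical for convex problems [5]. The nonconvex results known to us assume an error bound or a Kurdyka–Łojasiewicz inequality, together with further structure such as weak convexity [1, 12, 13]. Under generalized convexity alone, the bundle results we know concern accumulation points [9, 11].

The closest positive results are for methods without a bundle. Kiwiel and Murty [7] treat steepest descent for smooth quasiconvex functions, and Kiwiel [6] treats quasiconvex subgradient methods. We borrow the quasi-Fejér argument from these papers, its variable metric form from [4], and the use of a ball inscribed in a level set from [6]. Our examples prescribe a trajectory and then interpolate a function, as Bolte and Pauwels [2] do for other methods.

The difficulty with a bundle is that $g(y)$ is used at $x\ne y$, where $-g(y)$ may point away from the solutions. The following lemma shows that this requires $y$ to be fairly far from $x$. We write $B(z,r)$ for a closed ball.

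**Lemma 1.** *Let $f$ and $h$ be semiconvex. Then $S$ is convex, and the following hold.*

(a) *If $z\in S$, and either $y\notin S$ or $f(z)\le f(y)$, then $\langle g(y),z-y\rangle\le0$.*

(b) *Suppose that $B(z,r)\subset S$ and that $f\le f(x)-Lr$ on this ball. If $|y-x|\le r$ and $|f(y)-f(x)|\le L|y-x|$, then $\langle g(y),z-x\rangle\le0$.*

**Proof.** Let $F$ be semiconvex. Suppose that its value at an interior point of a segment exceeds its values at both ends. Then its derivatives at that point in two opposite directions are both negative. This is impossible, because $F'(x;\cdot)$ is sublinear. Hence $F$ has convex level sets, and $F(z)\le F(y)$ implies $\langle g,z-y\rangle\le F'(y;z-y)\le0$ for $g\in\partial F(y)$. This proves the convexity of $S$ and (a).

For (b), apply (a) to $z'=z+y-x\in B(z,r)$. It satisfies $f(z')\le f(x)-Lr\le f(y)$ and $z'-y=z-x$. ∎

This explains (3). When the optimality gap is of order $r$, only gradients from distance at least of order $r$ do harm. Such a gradient contributes at most a multiple of $r/\varphi(r)$ to the squared distance from a solution for each unit by which the gap decreases.

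## 2. The algorithm

Fix $0<m_L<m_R<1$ and start from $y_1=x_1\in S$. At iteration $k$, with a symmetric positive definite matrix $G_k$, let $(d_k,v_k)$ solve

$$\begin{aligned}&\text{minimize}&&\tfrac12\langle d,G_kd\rangle+v,\\&\text{subject to}&&-\alpha(x_k,y_i)+\langle g(y_i),d\rangle\le v,\qquad i=1,\dots,k.\end{aligned}$$

If $v_k=0$, then $x_k$ is stationary [11, Lemma 2] and the algorithm ends. Otherwise $v_k<0$, and a line search selects a *descent stepsize* $t_k\ge0$ and a *trial stepsize* $t_k'\ge t_k$. The points $x_{k+1}=x_k+t_kd_k$ and $y_{k+1}=x_k+t_k'd_k$ must satisfy

$$h(x_{k+1})\le0,\tag{4a}$$

$$f(x_{k+1})\le f(x_k)+m_Lt_kv_k,\tag{4b}$$

$$-\alpha(x_{k+1},y_{k+1})+\langle g(y_{k+1}),d_k\rangle\ge m_Rv_k.\tag{4c}$$

A *run* is an infinite sequence of such iterations. A *$T$-run* is defined in the same way, except that $t_k\le T$ for all $k$ and (4c) is required only when $t_k<T$.

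Every run with bounded descent stepsizes is a $T$-run for some $T$. The exemption at $t_k=T$ lets one enforce the bound. One tries $T$ first, accepts it if (4a) and (4b) hold, and otherwise applies the interpolation phase of the line search in [11]. That phase is finite for semismooth $f$ and $h$.

## 3. Remarks on the algorithm

In this section and the next we consider a $T$-run under the following hypotheses.

**(H1)** $f$ and $h$ are semiconvex, and $h(\hat x)<0$ for some $\hat x$.

**(H2)** $f$ and $h$ have Lipschitz constant $L$ on an open convex set containing all $x_k$ and $y_k$.

**(H3)** $\alpha$ satisfies (1), and $\alpha(x,y)\ge\varphi(|x-y|)$ for a gauge $\varphi$.

**(H4)** $G_k\succeq\gamma I$ and $G_{k+1}\preceq(1+\delta_k)G_k$, where $\gamma>0$, $\delta_k\ge0$ and $\sum\delta_k<\infty$.

Hypothesis (H2) holds if $f$ and $h$ are Lipschitz on $\mathbf R^n$. It also holds if $\{x_k\}$ and $\{y_k\}$ are bounded, as is assumed in [11]. Hypothesis (H4) covers a fixed matrix and implies that $\{G_k\}$ is bounded.

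Put $f_k=f(x_k)$, $V_k=-v_k$ and $|x|_k^2=\langle x,G_kx\rangle$. The subproblem has multipliers $\lambda_{ik}\ge0$ with sum one such that

$$-G_kd_k=p_k:=\sum_i\lambda_{ik}g(y_i),\qquad V_k=|d_k|_k^2+\sum_i\lambda_{ik}\alpha(x_k,y_i).\tag{5}$$

In particular $|d_k|\le L/\gamma$. By (4b), (5) and (H3),

$$t_kV_k\le\frac{f_k-f_{k+1}}{m_L},\qquad\sum_{i:\,|y_i-x_k|>r}\lambda_{ik}\le\frac{V_k}{\varphi(r)}\quad(r>0).\tag{6}$$

The next lemma is essentially Mifflin's theorem. We repeat his argument because our stepsize rule is slightly more general.

**Lemma 2.** *If $\{x_k\}$ is bounded, then $f_k\to\inf_Sf$.*

**Proof.** Suppose first that $\inf V_k>0$. By (6), $\sum t_k<\infty$. Hence $\{x_k\}$ converges, and (4c) holds for large $k$. The first subproblem constraint and (1) show that $\{V_k\}$ is bounded. Then (4c) bounds $\varphi(|y_{k+1}-x_{k+1}|)$, so $\{y_k\}$ is bounded.

Choose a subsequence on which $(d_k,v_k,y_{k+1})$ converges, with $v_k\to\bar v<0$. For consecutive members $k<l$ of this subsequence, subtract (4c) from constraint $k+1$ of subproblem $l$:

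$$\alpha(x_{k+1},y_{k+1})-\alpha(x_l,y_{k+1})+\langle g(y_{k+1}),d_l-d_k\rangle\le v_l-m_Rv_k.$$

By (1), the limit is $0\le(1-m_R)\bar v$, a contradiction.

Thus $V_k\to0$ and $x_k\to\bar x$ along some subsequence. On it $p_k\to0$ by (5). By (6), the total weight of the points $y_i$ outside any neighborhood of $\bar x$ tends to zero. The gradients are bounded, and $M$ is upper semicontinuous with compact convex values, so $0\in M(\bar x)$. By (A2) of the Appendix, $\bar x$ is a solution. The conclusion follows because $\{f_k\}$ is monotone. ∎

**Lemma 3.** *Suppose that $\{f_k\}$ is bounded below. Let $\{z_k\}$ satisfy $\sum|z_{k+1}-z_k|<\infty$ and*

$$t_k\langle p_k,z_k-x_k\rangle\le a_k(1+|x_k-z_k|),\qquad a_k\ge0,\quad\sum a_k<\infty.\tag{7}$$

*Then $|x_k-z_k|_k$ has a finite limit.*

**Proof.** By (5),

$$|x_{k+1}-z_k|_k^2\le|x_k-z_k|_k^2+2t_k\langle p_k,z_k-x_k\rangle+Tt_kV_k,$$

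and the last term is summable by (6). Put $D_k=1+|x_k-z_k|_k^2$. Then (7) gives $1+|x_{k+1}-z_k|_k^2\le(1+b_k)D_k$ with summable $b_k\ge0$. Therefore

$$D_{k+1}\le(1+\delta_k)(1+|z_{k+1}-z_k|_k)^2(1+b_k)D_k.$$

The product of these factors converges, and hence so does $D_k$. ∎

## 4. Convergence

**Theorem 1.** *Every $T$-run satisfying* (H1)–(H4) *has the following properties.*

(a) $f(x_k)\to\inf_Sf$.

(b) *If* (3) *holds and $f$ attains its minimum on $S$, then $\{x_k\}$ converges to a minimizer.*

**Remark.** Let $h$ be Lipschitz, semiconvex and negative somewhere. Part (a) applies to the unconstrained minimization of $h$. With bounded descent stepsizes, (H3) and (H4), the search for a feasible point proposed in [11] therefore succeeds in finitely many iterations, even when the level sets of $h$ are unbounded.

**Proof.** (a) Suppose that $f_\infty=\lim f_k>\inf_Sf$. The set $S$ is convex and has interior points, so its interior is dense in it. Hence there is a ball $B(z,r)\subset S$ on which $f\le f_\infty-Lr$.

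By Lemma 1(b), points with $|y_i-x_k|\le r$ make nonpositive contributions to $\langle p_k,z-x_k\rangle$. So (6) gives

$$t_k\langle p_k,z-x_k\rangle\le\frac{L(f_k-f_{k+1})}{m_L\varphi(r)}\,|x_k-z|.$$

Lemma 3 with $z_k=z$ shows that $\{x_k\}$ is bounded. This contradicts Lemma 2.

(b) Let $x^*$ be any minimizer and put $\varepsilon_k=f_k-f(x^*)$, so that $\varepsilon_k\downarrow0$. If some $\varepsilon_k$ is zero, then (4b) makes the sequence eventually constant. Assume therefore that all $\varepsilon_k$ are positive.

Since $x^*$ may lie on the boundary of $S$, we compare $x_k$ with a moving interior point. Choose $B(\hat x,\hat r)\subset S$ and put $R=|\hat x-x^*|+\hat r$. Let $L'$ be a Lipschitz constant of $f$ on the convex hull of this ball and $x^*$. Choose $\theta>0$ with $\theta\varepsilon_1\le1$ and $\theta(L'R+L\hat r)\le1$, and set

$$z_k=x^*+\theta\varepsilon_k(\hat x-x^*),\qquad r_k=\theta\varepsilon_k\hat r.$$

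The sequence $\{z_k\}$ has finite length and tends to $x^*$. The ball $B(z_k,r_k)$ lies in $S$, and on it

$$f\le f(x^*)+L'\theta\varepsilon_kR\le f_k-Lr_k.$$

Fix $i\le k$ and write $\rho=|y_i-x_k|$. If $\rho\le r_k$, then $\langle g(y_i),z_k-x_k\rangle\le0$ by Lemma 1(b). If $\rho>r_k$, we use $\langle g(y_i),x^*-y_i\rangle\le0$ from Lemma 1(a). It gives

$$\langle g(y_i),z_k-x_k\rangle\le L(\rho+|z_k-x^*|)\le\frac{LR}{\hat r}\,\rho\le\frac{LR}{\hat r}\,\frac{r_k}{\varphi(r_k)}\,\alpha(x_k,y_i),$$

because $r/\varphi(r)$ is nonincreasing. Sum with weights $\lambda_{ik}$ and use (5), (6) and the same monotonicity:

$$t_k\langle p_k,z_k-x_k\rangle\le\frac{LR}{m_L\hat r}\,\frac{r_k}{\varphi(r_k)}(\varepsilon_k-\varepsilon_{k+1})\le\frac{LR}{m_L\theta\hat r^2}\int_{r_{k+1}}^{r_k}\frac{r\,dr}{\varphi(r)}.$$

The right side is summable by (3). By Lemma 3, $|x_k-x^*|_k$ has a finite limit for every minimizer $x^*$.

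In particular $\{x_k\}$ has an accumulation point, which is a minimizer by (a). With this point as $x^*$, the limit is zero. ∎

## 5. Necessity of the integral condition

The three lemmas of this section yield the following converse. There is no constraint; formally, $h\equiv-1$.

**Theorem 2.** *Let $\varphi$ be a gauge violating* (3), *and let $\alpha$ be either function in* (2). *There is a number $T$, depending only on $m_L$ and $m_R$, such that each of the following occurs for some Lipschitz, semismooth, semiconvex $f$ on $\mathbf R^3$ that attains its minimum, and some run with $G_k=I$, $t_k\le T$ and $|y_k-x_k|\to0$.*

(a) *The level sets of $f$ are bounded, and the accumulation points of $\{x_k\}$ fill a segment of positive length.*

(b) $|x_k|\to\infty$.

We write points as $(s,w,r)$ and call $r$ the *height*. The minimizers will form the set $\Sigma=J\times\{(0,0)\}$, where $J=[-2,2]$ in case (a) and $J=[0,\infty)$ in case (b).

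The iterates approach $\Sigma$ from above. Gradients from below nearly cancel the vertical part of the current gradient, so that a slight tilt produces a drift in $s$. An oscillation in $w$ secures (4c).

*Scales.* Choose $\mu\in(m_L,m_R)$ and $c\in(m_L/\mu,1)$, and put $T=3/(\mu(1-c))$. For $0<r\le1$ define

$$\nu(r)=\min\Big[\frac1r,\frac r{\varphi(r)}\Big],\qquad\Lambda(r)=1+\int_r^1\nu,\qquad\eta=\Lambda^{-1/4}.$$

We have $\int_0^1\nu=\infty$. This is clear if $\nu=r/\varphi$ near zero. Otherwise $\nu(r)=1/r$ for arbitrarily small $r$, and for these $\int_0^r\nu\ge1$ because $\nu$ is nonincreasing. Thus $\eta\downarrow0$ as $r\downarrow0$.

Moreover, $r\eta'/\eta\le1/4$ and $\Lambda(r)-1\le r/\varphi(r)$. It follows that $\eta/r^{1/4}$ is nonincreasing and that, for small $r$,

$$r\le\eta^4,\qquad\varphi(r)\le2\eta^4r,\qquad\int_r^1\eta^4\nu=4\log\frac1{\eta(r)}.\tag{8}$$

Define the following functions of the height:

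$$\kappa=\eta^2,\qquad U=\frac{\varphi(2r)}\eta,\qquad E=\kappa U,\qquad W=\frac T2\sqrt{(1/\mu-1)E},$$

$$\zeta=\eta^4\nu U,\qquad\Phi(r)=c\int_0^r\kappa.$$

The first four are increasing.

All heights will be at most the initial height $r_1$. The notation $o(1)$ refers to $r_1\to0$, uniformly over all iterations, and $A\simeq B$ means $A=(1+o(1))B$. In the end $r_1$ is fixed sufficiently small. From (8) and $\varphi(2r)\le2^q\varphi(r)$ we obtain

$$U=o(r),\quad r=o(\kappa),\quad\zeta\le2^q\eta\kappa r,\quad\zeta=o(U/r),\quad\zeta^2=o(E).\tag{9}$$

When $r$ decreases by $O(U)$, each of $\eta,\nu,\kappa,U,E,W,\zeta$ changes by a factor $1+o(1)$.

*Data.* We prescribe values and gradients first and construct $f$ afterwards. The values of $\alpha$ are computed from these data.

The distinct iterates are called *nodes* and are denoted by $P_j=(s_j,w_j,r_j)$. A subscript $j$ on a function means evaluation at $r_j$. Each node $(s,w,r)$ has an *upper datum*, with value $\Phi(r)$ and gradient $(b,\kappa)$, where $b\in\mathbf R^2$. This datum is either *flat*, meaning $b=0$, or *tilted*, meaning

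$$b=\big(-\sigma\zeta,\ (w+W\operatorname{sgn}w)/T\big).$$

Initially $\sigma=1$. In case (a), $\sigma$ is set to $-1$ at nodes with $s\ge1$, set to $1$ at nodes with $s\le-1$, and otherwise left unchanged. In case (b) it never changes.

Some nodes also have a *lower datum*. It is located at $(s,w,-r)$ and has value $\Phi(r)+2r\eta$ and gradient $(0,0,-\eta)$. Its error $e$ at its own node is zero.

At the current node, let $\alpha_i$ be the α-value of the lower datum of $P_i$. Put $u^0=\min_i\alpha_i/\eta_i$, where the minimum is over the lower data in the bundle and is $\infty$ if there are none. Since $r_i\ge r$,

$$\alpha_i\ge\varphi(r+r_i)\ge\varphi(2r)\sqrt{r_i/r}\ge\eta_iU,\qquad\text{so that}\quad u^0\ge U.\tag{10}$$

Call the node *covered* if $u^0\le(1+\eta)U$. A node whose own lower datum is in the bundle is covered.

*Iterations.* The *reduced subproblem* retains all lower data in the bundle, but only the most recent upper datum. Write its solution as $d=(\xi,-u)$, $v=-V$, with $\xi\in\mathbf R^2$. Start at $P_1=(0,W_1,r_1)$ with a flat datum, and use three types of iteration.

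* **Type A** is used when the current datum is flat. The direction is then vertical. Take $t=TU/u$, so that the new node is $(s,w,r')$ with $r'=r-TU$. Take $(s,w,-r')$ as the trial point, which puts the lower datum of the new node in the bundle. Give the new node a tilted upper datum.
* **Type B** follows type A. Take $t=t'=0$, which puts that tilted datum in the bundle.
* **Type C** is used when the current datum is tilted and already in the bundle. Take $t=t'=T$. Give the new node a tilted datum if it is covered, and a flat datum otherwise.

Thus type A starts at an uncovered node, while types B and C start at covered nodes.

**Lemma 4.** *The construction is well defined. At all nodes $|w_j|\simeq W_j$ and $r_j-r_{j+1}\simeq TU_j$, and $r_j\downarrow0$. Moreover:*

(A) *In type A, $u>U$ and $V=\kappa u$.*

(B) *In type B, $u\simeq U$ and $V=a+\kappa^-u$. Here $\kappa^-\simeq\kappa$ is the slope of the preceding flat datum, and $a\simeq3E/\mu$ is both its error $e$ and its α-value at the current node.*

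(C) *In type C, $u\simeq U$, $\xi=-\lambda b$ with $\lambda\simeq1$, $|b|^2\simeq(1/\mu-1)E$ and $V\simeq E/\mu$. The step reverses the sign of $w$.*

*Finally, $\sum_j|s_{j+1}-s_j|=\infty$, $|s_j|\le8\log(1/\eta_j)$ and $s_j\in J$.*

**Proof.** We argue by induction, assuming only that $W/2\le|w|\le2W$ at the current node. Let the retained upper datum have gradient $(b,\kappa^-)$, α-value $a$ and multiplier $\lambda$.

In types A and C we have $a=0$ and $\kappa^-=\kappa$. In type B its error is $e\simeq(1-c)TE=3E/\mu$. Its distance term is at most $(1+o(1))TU\varphi(r)/r=o(E)$ by (8), so $a=e$. In every case $a+|b|^2=O(E)$.

The optimality conditions give $V\ge0$, $\lambda+\sum\lambda_i=1$, and

$$\xi=-\lambda b,\qquad u=\lambda\kappa^--\sum\lambda_i\eta_i,\qquad\eta_iu+V\le\alpha_i,\qquad V\le a+\kappa^-u+\lambda|b|^2.\tag{11}$$

In particular $u\le u^0$. If $\lambda=1$, then $u=\kappa^-$. Otherwise some lower constraint is active, and

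$$u^0\le(1+\kappa^-/\eta_i)u+(a+|b|^2)/\eta_i.\tag{12}$$

Here $\eta_i\ge\eta$, so the last term is $o(U)$, and (10) gives $u>0$. In either case (11) yields $(1-\lambda)\eta\le\kappa^-$. Hence $\lambda\simeq1$, and the last inequality in (11) is an equality.

In type A, either $u=\kappa>U$, or (12) gives $(1+\eta)u\ge u^0>(1+\eta)U$. In types B and C we have $u\le(1+\eta)U<\kappa^-$, so (12) applies and $u\simeq U$. The height therefore falls by $(1+o(1))TU=o(r)$ from one node to the next.

A type C step ends at a coordinate $w'$ with

$$-w'\operatorname{sgn}w=\lambda W-(1-\lambda)|w|\simeq W.$$

This estimate used only $|w|\le2W$. At most one type A step occurs before the next type C step, so the errors do not accumulate. The induction is complete and gives $|w|\simeq W$. The formulas for $|b|^2$ and $V$ now follow from (9) and (11). The heights tend to zero because $U$ is positive and increasing.

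Finally, a type C step changes $s$ by $(1+o(1))\eta^4\nu$ times the fall in height, in absolute value. A following type A step causes an asymptotically equal fall in height. Hence the first two assertions about $s$ follow from the integral in (8). The third follows from the rule for $\sigma$, since the steps in $s$ are $o(1)$. ∎

Let $\ell_i$ be the affine function having the value and gradient of the upper datum at $P_i$.

**Lemma 5.** *Let $P=(s,w,r)$ be either a node later than $P_i$, or a point with $r=0$, $s\in J$ and $w\in\{0\}\cup\{w_j:j\ge i\}$. Then*

$$\Phi(r)-\ell_i(P)\ge(1-c-o(1))\kappa_i(r_i-r).\tag{13}$$

*Each reduced solution solves the full subproblem, and* (4b) *and* (4c) *hold at every iteration.*

**Proof.** Write $b_i=(b_i^s,b_i^w)$. Since $\Phi(r_i)-\Phi(r)\le c\kappa_i(r_i-r)$, the left side of (13) is at least

$$(1-c)\kappa_i(r_i-r)+b_i^w(w_i-w)+b_i^s(s_i-s).$$

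We show that each of the last two terms is at least $-o(1)\kappa_i(r_i-r)$.

The $w$-term is at least $|b_i^w|(|w_i|-|w|)\ge-o(E_i)$, by Lemma 4 and the monotonicity of $W$. This suffices because $\kappa_i(r_i-r)\ge(1-o(1))TE_i$.

For the $s$-term in case (a), observe from (9) that every step has $|\Delta s|\le|\Delta r|/r$. If $r\ge r_i/2$, this gives $|s-s_i|\le2(r_i-r)/r_i$. Otherwise $|s-s_i|\le4\le8(r_i-r)/r_i$. Now use $\zeta_i\le2^q\eta_i\kappa_ir_i$.

In case (b) the $s$-term is nonnegative at later nodes. When $r=0$ it is at least $-\zeta_is_i=-o(\kappa_ir_i)$, because $\eta_is_i\le8\eta_i\log(1/\eta_i)$. This proves (13).

In particular, at any later node the upper datum of $P_i$ satisfies

$$\alpha\ge e\ge(3-o(1))E_i/\mu.\tag{14}$$

For each type we now check the omitted constraints, and then (4b) and (4c).

*Type A.* The omitted constraints hold because $-\kappa_iu\le-\kappa u=v$. The decrease in value is $(1+o(1))c\,tV$, and $c>m_L$. Also $t\le T$. With $r'$ the new height, the left side of (4c) is

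$$-\varphi(2r')+\eta(r')u=\eta(r')(u-U(r'))>0.$$

*Type B.* During the preceding vertical step, the error of each older upper datum increased by at least $a$, because $\kappa_i\ge\kappa^-$. That error was already positive. So the left side of its constraint is at most $-a-\kappa^-u=v$.

Condition (4b) is trivial. The left side of (4c) is $-\kappa u\simeq-E$, whereas $m_RV\ge(3-o(1))E$.

*Type C.* Let $g_i$ be the gradient of an older upper datum. Since $E\le E_i$,

$$\langle g_i,d\rangle+V\le|b_i||b|+V\le(2/\mu-1+o(1))E_i.$$

Its constraint therefore holds by (14). The decrease in value is $(1+o(1))c\mu\,TV$, and $c\mu>m_L$.

Let $b'$ belong to the datum of the new node. The product of the $w$-components of $b'$ and $\xi$ is nonnegative, and the product of their $s$-components is $o(E)$ by (9). So the left side of (4c) is at least $-(1+o(1))E=-(\mu+o(1))V$. This suffices because $\mu<m_R$. ∎

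**Lemma 6.** *There is a Lipschitz, semismooth, semiconvex function $f$ with minimizing set $\Sigma$ that is continuously differentiable near each datum point and has the prescribed value and gradient there. In case* (a) *its level sets are bounded.*

**Proof.** Put $\Delta_i=\Phi_{i-1}-\Phi_i>0$, with $\Phi_0=2\Phi_1$. Define

$$\psi_i=\begin{cases}\ell_i&\text{where }\ell_i\le\Phi_i,\\ \Phi_i+\Delta_i\big(1-\exp[-(\ell_i-\Phi_i)/\Delta_i]\big)&\text{elsewhere.}\end{cases}$$

This is a $C^1$ function of $\ell_i$ with derivative in $(0,1]$. It satisfies $\psi_i\le\ell_i$ and $\psi_i<\Phi_{i-1}$.

The function $\Phi(r)+2r\eta(r)$ has derivative between $2\eta$ and $4\eta$. Modify it on small disjoint intervals around the heights $r_j$, keeping its values at these heights, so that its derivative is $\eta_j$ at $r_j$ and remains in $(0,5\eta]$. Extend it by zero on $(-\infty,0]$ and affinely beyond $r_1$. This gives a Lipschitz $C^1$ function $\chi$ on $\mathbf R$. Set

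$$f_0=\sqrt{1+\operatorname{dist}(\cdot,\Sigma)^2}-1,\qquad f(s,w,r)=\max\Big[f_0,\ \chi(-r),\ \sup_i\psi_i\Big].$$

At the points $(s_j,w_j,\pm r_j)$, (9) gives $f_0\le\frac12(r_j^2+w_j^2)=o(\kappa_jr_j)$. On the other hand, $\Phi_j\ge\frac23c\kappa_jr_j$ because $\kappa/\sqrt r$ is nonincreasing. Thus $f_0<\Phi_j$ at these points. Also $\psi_i<\Phi_j$ everywhere when $i>j$.

At $P_j$ we have $\chi(-r_j)=0$, and (13) gives $\psi_i<\Phi_j$ for $i<j$. So only $\psi_j$ is active there. At $(s_j,w_j,-r_j)$, (13) with $r=0$ gives $\psi_i<0$ for $i\le j$, because $\ell_i$ increases with the height. So only $\chi$ is active there.

By (13), every $\psi_i$ is negative on $\Sigma$. Hence $f=0$ on $\Sigma$, and $f\ge f_0>0$ elsewhere. Since $\sup\psi_i\to0$, the function $f$ is locally a maximum of finitely many $C^1$ functions off $\Sigma$. This proves the interpolation claim.

Near a point of $\Sigma$, any finite set of the $\psi_i$ can be discarded. Their Lipschitz constants tend to zero, and the gradients of $f_0$ and $\chi(-r)$ are continuous and vanish on $\Sigma$. Hence $\partial f=\{0\}$ on $\Sigma$. By (A1) of the Appendix, $f$ is semismooth and regular everywhere. It is Lipschitz because its pieces have a common Lipschitz constant.

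Suppose that $f(x+d)<f(x)$. Then $f(x)>0$, and every piece active at $x$ is smaller at $x+d$. Each such piece is either convex, or a nondecreasing function of an affine function with positive derivative at the point in question. Its derivative in the direction $d$ is therefore negative. Thus $f'(x;d)<0$, and $f$ is semiconvex.

Finally, $f\ge f_0$ gives bounded level sets in case (a). ∎

By Lemmas 5 and 6 the construction is a run for $f$. By Lemma 4, $w_j$, $r_j$ and the step lengths tend to zero, while the total movement in $s$ is infinite. In case (a) the set of accumulation points is therefore $[-1,1]\times\{(0,0)\}$. In case (b), $s_j\to\infty$. This proves Theorem 2.

**Remark.** Take Mifflin's own choice $\alpha=\max[e,\beta|x-y|^2]$. From the second iteration on, these stepsizes are then ones that his line search procedure can return.

Indeed, lower data have $e\le0$ at later nodes, so their α-values are $\beta$ times the squared distance. A type C step has length $o(r)$. Hence $u\simeq U$ and $t\simeq T$ in every type A iteration after the first.

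The procedure stops at its initial test $t=0$ in type B, and at the trial $t=T$ in type C. In type A the trial $TU/u$ passes (4b) and fails (4c), so the procedure must extrapolate. If it extrapolates to the lower point, that trial fails (4b) and passes (4c).

## 6. The restrictions on the stepsizes and the metric

Mifflin's theorem allows unbounded stepsizes and arbitrary bounded, uniformly positive definite matrices, but it assumes bounded iterates. Theorem 1 fails with either freedom. In particular, part (a) below shows that the search for a feasible point can go on forever.

**Theorem 3.** *Let $\alpha$ be either function in* (2).

(a) *For every gauge there are a Lipschitz, semismooth, semiconvex $f$ on $\mathbf R^2$ with $\inf f=-\infty$, and a run with $G_k=I$ and unbounded stepsizes, such that $f(x_k)>1$ for all $k$.*

(b) *For every gauge satisfying* (3) *there are a Lipschitz semiconvex $C^1$ function on $\mathbf R^2$ that attains its minimum, and a run with $t_k=t_k'=1$ and $G_k\to I$, such that $|x_k|\to\infty$.*

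**Proof.** In both examples $x_k=y_k=(s_k,z_k)$, and we write $g_k=g(x_k)$.

(a) Put $\tau(s,z)=|z|-s/2$. Start with $z_1=4$ and $\tau(x_1)=1$, and set

$$n_k=(-\tfrac12,\operatorname{sgn}z_k),\qquad l_k=\tfrac43\big(2|z_k|-\tfrac1k+\tfrac1{k+1}\big),\qquad x_{k+1}=x_k-l_kn_k.$$

Then $\tau(x_k)=1/k$, the signs of $z_k$ alternate, and $|z_{k+1}|\ge|z_k|+2$. Choose $\kappa_k\in(0,1]$ with $\frac52\kappa_k^2\le\varphi(1)$ and $\frac54\kappa_kl_k\le\frac2k-\frac2{k+1}$.

Let $\chi$ be Lipschitz, equal to $1+\tau$ for $\tau\le0$, and $C^1$ with positive derivative for $\tau>0$. Require also that $\chi(1/k)=1+2/k$ and $\chi'(1/k)=\kappa_k$. Define

$$f=\max\big[1+\sqrt{1+z^2}-s/2,\ \chi(\tau)\big].$$

The first piece is convex and exceeds $1+\tau$, so the second is active only where $\tau>0$. Semismoothness and semiconvexity follow as in Lemma 6, and $f(s,0)\to-\infty$ as $s\to\infty$. Since $|z_k|>k$, only the second piece is active at $x_k$, and $g_k=\kappa_kn_k$.

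The subproblem solution is $d_k=-g_k$, $v_k=-\frac54\kappa_k^2$, because for $i<k$,

$$\langle g_i,d_k\rangle-v_k\le\tfrac54(\kappa_i\kappa_k+\kappa_k^2)\le\varphi(1)\le\alpha(x_k,x_i).$$

The stepsize $l_k/\kappa_k$ satisfies (4b) by the choice of $\kappa_k$. It satisfies (4c) because $\langle g_{k+1},d_k\rangle>0$.

(b) Condition (3) implies $r^2/\varphi(r)\to0$. Number the iterations from a large $k_0$, and put

$$r_k=\frac1{k\log k},\qquad\kappa_k=r_k+r_{k+1},\qquad\theta_k=\frac1{\log\log k}.$$

Since $\kappa_k^2/(r_k-r_{k+1})\to0$, there is a Lipschitz $C^1$ function $\chi$ on $[0,\infty)$ with $\chi(0)=\chi'(0)=0$ and $\chi'>0$ elsewhere, such that $\chi(r_k)=\sum_{j\ge k}\kappa_j^2$ and $\chi'(r_k)=\kappa_k$. Let $f=\chi(|z|)$. Let $G_k^{-1}$ have unit diagonal and off-diagonal entries $(-1)^{k+1}\theta_k$.

At $z_k=(-1)^kr_k$, the current constraint alone gives $d_k=\kappa_k(\theta_k,(-1)^{k+1})$ and $v_k=-\kappa_k^2$. An older constraint with $k-i$ even holds because $\kappa_i\ge\kappa_k$. One with $k-i$ odd holds because

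$$\kappa_i\kappa_k+\kappa_k^2\le8r_i^2\le\varphi(r_i)\le\alpha(x_k,x_i).$$

The unit step reaches $z_{k+1}=(-1)^{k+1}r_{k+1}$, lowers $f$ by $\kappa_k^2$, and has $\langle g_{k+1},d_k\rangle>0$. Thus we have a run. Finally $s_k\to\infty$, since $\sum\theta_k\kappa_k=\infty$. ∎

The runs in Theorem 2 use the two-point line search in an essential way: their descent stepsizes are bounded, but their trial stepsizes are not. We have not determined whether (3) remains necessary when both are bounded.

## Appendix

The following notions are from [10]. Let $F$ be locally Lipschitz on $\mathbf R^n$.

* $F$ is *regular* at $x$ if, for every $d$, the directional derivative $F'(x;d)$ exists and equals $\max\{\langle g,d\rangle:g\in\partial F(x)\}$.
* $F$ is *semiconvex* if it is regular everywhere and $F(x+d)<F(x)$ always implies $F'(x;d)<0$.
* $F$ is *semismooth* at $x$ if $\langle g_k,d\rangle$ converges whenever $g_k\in\partial F(x+t_kd_k)$, $t_k\downarrow0$ and $d_k\to d$.

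We have used two known facts [3, 10].

**(A1)** A maximum of finitely many $C^1$ functions is regular and semismooth, and its directional derivative is the largest of those of the active functions. A locally Lipschitz function is also regular and semismooth at any point where its generalized gradient is a singleton.

**(A2)** If $f$ and $h$ are semiconvex and $h$ is negative somewhere, then every stationary point minimizes $f$ on $S$.
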